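# Optimal Error Bounds and Lavrentiev Regularization for the Backward Heat Equation in $L^p(\mathbb R^2)$ under General Source Conditions

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider the equation $e^{\Delta}f=y$ in $L^p(\mathbb R^2)$, $1\le p\le\infty$, with data of noise level $\delta$, on source sets generated by Bernstein functions with a doubling derivative. We determine the order of the smallest worst case error of linear methods for every $p$. For arbitrary methods we determine it exactly if $p\ge4$, and up to the exponent of a logarithmic factor if $p<4$, $p\neq2$. For Hölder source conditions and $p\ne2$ the Hilbert space bound is false, so the heat flow is not logarithmically convex, even up to a constant. For these conditions and $p<4/3$, nonlinear methods beat every linear method by a power of $\ln\frac1\delta$. This rests on a Bochner–Riesz estimate, valid down to $L^1$, for functions whose spectrum lies on one side of a circle. On Sobolev balls, Lavrentiev regularization of any order with an a priori parameter choice is not order optimal for $p\neq2$. For $p=\infty$ this holds for every parameter choice.

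**Keywords:** *Ill-posed problems, backward heat equation, Lavrentiev regularization, general source conditions, order optimal error bounds, Bochner–Riesz means, Kakeya sets*

**AMS subject classification:** 65J20, 35R25, 42B15

## 1. Introduction

Let $X=L^p(\mathbb R^2)$, $1\le p\le\infty$, with complex scalars, and put $L=-\Delta$. An initial temperature $f^\dagger\in X$ is to be recovered from the equation
$$Af=y,\qquad A=e^{-L}, \tag{1.1}$$
when only $y^\delta\in X$ with
$$\|y-y^\delta\|_p\le\delta \tag{1.2}$$
is known. The *method of Lavrentiev regularization* solves
$$Af_\alpha^\delta+\alpha f_\alpha^\delta=y^\delta. \tag{1.3}$$
For problem (1.1) it is also known as the quasi-boundary value method (see [3]).

For $p=2$ the best possible accuracy under general source conditions is well understood (see [12, 17]). Nair and Tautenhahn [13] proved that (1.3) and its iterates reach this accuracy up to a constant, with $\alpha$ chosen a priori or by the rule of Raus. Their application is problem (1.1) in $L^2(\mathbb R^2)$. They close by observing that (1.3) also makes sense in Banach spaces, and by asking about general schemes $g_\alpha(A)y^\delta$. We examine what becomes of their theory when the same problem is posed in $L^p$.

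Upper error bounds in $L^p$ have been obtained by mollification [8] and by quasi-reversibility (see [14] and the references there). On the real line, Hào and Duc [9] proved for $1<p<\infty$ that solutions of the heat equation satisfy
$$\|u(t)\|_p\le C\,\|u(0)\|_p^{1-t}\,\|u(1)\|_p^{t}\qquad(0<t<1), \tag{1.4}$$
as they do in Hilbert space. We know of no determination of the optimal order in the plane for $p\neq2$. The Banach space theory of (1.3) (see, e.g., [15]) assumes that $\alpha(A+\alpha I)^{-1}$ is uniformly bounded, which fails here for $p\ne2$. Indeed, its symbol is a smoothed indicator function of the exterior of a large disc, and the disc multiplier is unbounded [5].

We show that this obstruction is not confined to (1.3). The inequality (1.4) is false in the plane for every $p\ne2$, and for $p>4$ the whole Bochner–Riesz loss is unavoidable. For $p<4/3$ the loss is unavoidable for linear methods, but nonlinear methods escape all but a logarithmic part of it. The last statement needs a new estimate in Fourier analysis, Theorem 3.1.

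Section 2 contains the setting and the optimal error bounds. Section 3 is devoted to the one-sided estimate. The upper and lower bounds are proved in Sections 4 and 5. In Section 6 we treat iterated Lavrentiev regularization of order $m$, and in Section 7 we specialize to Hölder and Sobolev source conditions.

## 2. Optimality and order optimality

We use the source sets
$$M_{\varphi,E}=\{\varphi(A)v \mid \|v\|_p\le E\}$$
with source functions of the following kind.

**Assumption A1.** $\varphi(\lambda)=\exp(-\psi(\ln\frac1\lambda))$, where

(i) $\psi$ is an unbounded Bernstein function with $\psi(0)=0$, that is, $\psi$ is continuous on $[0,\infty)$ and $\psi'$ is completely monotone;

(ii) $\psi'(u)\le C_0\psi'(2u)$ for $u\ge1$.

Examples are $\psi(u)=\nu u$, $u^\gamma$ and $\frac s2\ln(1+u)$ with $\nu,s>0$ and $0<\gamma<1$. By (i), $\varphi(A)=e^{-\psi(L)}$ is convolution with a probability measure. Moreover, $\psi$ is holomorphic for $\operatorname{Re}\zeta>0$, with $|\psi'(\zeta)|\le\psi'(\operatorname{Re}\zeta)$ and $|e^{-\psi(\zeta)}|\le e^{-\psi(\operatorname{Re}\zeta)}$ (see [16]).

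The *worst case error* of a map $R:X\to X$ and the *modulus of continuity* are
$$\operatorname{err}(\delta,R)=\sup\{\|Ry^\delta-f\|_p \mid f\in M_{\varphi,E},\ \|Af-y^\delta\|_p\le\delta\},$$
$$\omega(\delta)=\sup\{\|f\|_p \mid f\in M_{\varphi,E},\ \|Af\|_p\le\delta\}.$$
Every method has error at least $\omega(\delta)$. Choosing any $f\in M_{\varphi,E}$ with $\|Af-y^\delta\|_p\le\delta$ gives error at most $2\omega(\delta)$. A method is *order optimal* if its error is $O(\omega(\delta))$.

Define $\mu$, $\omega_0$ and $\kappa$ by
$$\mu+\psi(\mu)=\ln\frac E\delta,\qquad \omega_0=Ee^{-\psi(\mu)},\qquad \kappa=2+\mu\psi'(\mu). \tag{2.1}$$
Then $\omega_0$ is the Hilbert space bound, denoted by $E\rho^{-1}(\delta/E)$ in [13]. We always take $\delta/E$ so small that $\mu\ge8$. Put
$$\vartheta=\Big|\frac12-\frac1p\Big|,\qquad \beta=\max\Big\{2\vartheta-\frac12,0\Big\},\qquad B(N)=\begin{cases}N^\beta&\text{if }\beta>0,\\ (\ln N)^\vartheta&\text{if }\beta=0,\end{cases}$$
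with $B(N)=B(2)$ for $N<2$. Thus $\beta=0$ exactly for $\frac43\le p\le4$. The positive constants $c,C$, and those implied by $\lesssim$ and $\asymp$, do not depend on $\delta$, $E$ or $N$.

**Theorem 2.1.** *Let Assumption A1 hold.*

(i) *If $4\le p\le\infty$, then $\omega(\delta)\asymp\omega_0B(\kappa)$.*

(ii) *If $1\le p<4$ and $p\ne2$, then $c(\ln\kappa)^c\le\omega(\delta)/\omega_0\le C(\ln\kappa)^C$.*

**Theorem 2.2.** *Let Assumption A1 hold and $1\le p\le\infty$. Then*
$$\inf_{R\in\mathcal L(X)}\operatorname{err}(\delta,R)\asymp\omega_0B(\kappa),$$
*and this order is attained by a method of the form $R=g(A)$.*

Both theorems are proved in Sections 4 and 5. We first collect some tools. For $N\ge2$ let $Z$ be the operator with symbol
$$z=N(|\xi|^2-1).$$
Operator norms are taken on $L^p$, and they are invariant under dilations. The Riesz mean $(1-L/t)_+$ has an integrable kernel in the plane. Hence Taylor's formula gives, for $M\in C^2(0,\infty)$ with a limit at infinity,
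$$\|M(L)\|\lesssim|M(\infty)|+\int_0^\infty u\,|M''(u)|\,du. \tag{2.2}$$
We also use the following classical result, uniformly for $\chi$ in a bounded subset of $C_c^\infty(\mathbb R)$:
$$\|\chi(Z)\|\lesssim B(N)\qquad(1\le p\le\infty). \tag{2.3}$$
For $p=4$ see Córdoba [4]. For $p>4$ it follows from the oscillatory integral estimates of Carleson and Sjölin [2] and Hörmander [10]. Interpolation and duality give the other cases.

**Normalization.** Put
$$N=\max\{8,\mu\psi'(\mu)\}\asymp\kappa,\qquad w=\frac\mu N,\qquad U(z)=\psi(\mu+wz)-\psi(\mu).$$
Then $w\ge w_0:=\min\{1,1/\psi'(1)\}$. A dilation turns $L$ into $\mu+wZ$. Writing $U$ also for $U(Z)$, we obtain $\omega(\delta)=\omega_0K$ with
$$K=\sup\{\|f\|_p \mid f=e^{-U}v,\ \|v\|_p\le1,\ \|e^{-wZ}f\|_p\le1\}. \tag{2.4}$$
Likewise, the error of a linear method, divided by $\omega_0$, lies between the maximum and the sum of
$$\|(I-Re^{-wZ})e^{-U}\|\quad\text{and}\quad\|R\|, \tag{2.5}$$
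where $R$ is the rescaled method.

By A1, $U$ is holomorphic with $|U'|\le C$ for $\operatorname{Re}z>-\frac34N$. If $N>8$, then $U'(0)=1$ and $U'\ge c$ on $(-N,N]$. In this case Cauchy's estimate gives $U(z)=z+O(|z|^2/N)$ for complex $|z|\le N/2$.

Fix a function $\eta$ with $\eta=0$ on $(-\infty,0]$, $\eta(z)+\eta(1-z)=1$ and $|\eta^{(k)}|\le C^k(k!)^2$.

**Lemma 2.3.** *For $1\le r\le N/4$, each of the operators*
$$\eta(Z-r)e^{-U},\quad\eta(Z-r)e^{-U-wZ},\quad\eta(-Z-r)e^{wZ},\quad\eta(-Z-r)e^{U+wZ}$$
*has norm at most $CN^2e^{-cr}$.*

**Proof.** Let $M$ be one of the four symbols. By (2.2) it suffices to bound $\int(N+z)|M''|\,dz$. Since $r\ge1$, powers of $w$ are absorbed by $e^{-w|z|/2}$.

The first two symbols have $|M''|\lesssim e^{-cr}$ on $[r,r+1]$. Beyond $r+1$ they are convex and decreasing, so the integral there equals $(N+r+1)|M'(r+1)|+M(r+1)$.

The other two satisfy $|M''|\lesssim e^{w_0z/2}$ on $[-N/2,-r]$. In the variable $u=\mu+wz$, the range $z<-N/2$ contributes at most
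$$e^{-\mu/2}\int_0^\mu u\big((1+\psi')^2+|\psi''|\big)du\lesssim\mu^2e^{-\mu/2}\lesssim e^{-cN},$$
because $u\psi'(u)\le\psi(u)\lesssim1+u$. ■

## 3. Functions with one-sided spectrum

For $p<4/3$ the norm in (2.3) grows like a power of $N$. This growth disappears for functions whose spectrum stays on one side of the annulus. Put
$$D_-=\{\xi \mid z<-1\},\qquad D_+=\{\xi \mid z>1\}.$$

**Theorem 3.1.** *Let $1\le p\le2$, $N\ge2$ and $\ell\ge1+\ln N$. Let $\chi$ be supported in $[-1,1]$ with $|\chi^{(k)}|\le\ell^k(k!)^2$ for all $k\ge0$. If $f\in L^p(\mathbb R^2)$ and $\hat f=0$ almost everywhere on $D_-$, or on $D_+$, then*
$$\|\chi(Z)f\|_p\le C\ell^C\|f\|_p,$$
*where $C$ depends only on $p$.*

The closest results known to us are the Paley type inequalities of Yudin [18] and Fournier [7]. They bound the $\ell^2$ norm of the Fourier coefficients of a one-sided function in $L^1(\mathbb T^2)$ on a strictly convex curve. For weighted bounds of $\hat f$ under convex spectral constraints see [1]. The recursions (3.7) and (3.8) below are modelled on constructive proofs of Paley's theorem (cf. [6]). The additional difficulty here is that the coefficients are wave packets, whose square function may be as large as $N^{1/4}$. We control it by outer functions in varying directions.

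By (2.2) we may assume that $N$ is large and $\ell\le N^{1/100}$. In this section $a\lessapprox b$ means $a\le C\ell^Cb$. We put $\tau=e^{-\ell^2}$, so that $\tau^cN^C\to0$ for all fixed $c,C$. Let $D$ be the set $D_\pm$ on which $\hat f$ vanishes, and let $n(\theta)=(\cos\theta,\sin\theta)$ and $e(\theta)=n'(\theta)$.

Split $\chi(Z)$ by an angular partition of unity of Gevrey class 2 into pieces of angular width $\asymp N^{-1/2}$. Distribute the pieces among $O(\ell^3)$ families whose centres have the form
$$\theta_j=\theta_0+jd\quad(1\le j\le J),\qquad d\asymp\ell^3N^{-1/2},\qquad Jd\le\tfrac12 .$$
It suffices to treat one family. Let $T_j$ be the adjoints of its pieces, $T=\sum T_j$, $n_j=n(\theta_j)$ and $e_j=e(\theta_j)$. The symbol of $T_j$ is supported where $|\xi\cdot e_j|\le CN^{-1/2}$ and $|\xi\cdot n_j-1|\le C/N$. Repeated integration by parts bounds its kernel by
$$|K_j(x)|\le CN^{-3/2}\exp\Big(-c\,\ell^{-1/2}\Big(\frac{|x\cdot e_j|}{\sqrt N}+\frac{|x\cdot n_j|}N\Big)^{1/2}\Big). \tag{3.1}$$

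**Proposition 3.2.** *Let $|g|\le1$, with $g$ supported in a square of side $N$ centred at $0$, and let $\Omega=\{|x|\le\ell^{10}N\}$. There is a function $b$ such that $Tg-b$ has spectrum in a compact subset of $D$ and*
$$\|b\|_\infty\lessapprox1,\qquad\|b\|_2\lessapprox\|g\|_2+\tau^c,\qquad|b(x)|\le\tau^c(1+|x|/N)^{-3}\quad(x\notin\Omega).$$

**Proof.** Put $g_j=\varepsilon T_jg$, where $\varepsilon=c\ell^{-C}$ is fixed in Step 2.

*Step 1: Outer functions.* Choose $\Phi$ with $\hat\Phi\in C_c^\infty$ equal to $1$ on a large disc, and set
$$\tilde g_j=g*\big(N^{-1}e^{in_j\cdot x}\Phi(x/\sqrt N)\big).$$
Then $T_jg=K_j*\tilde g_j$. The kernels defining the $\tilde g_j$ have disjoint spectra, also after multiplication by $(1+|x|^2/N)^3$. Bessel's inequality therefore bounds $\Gamma=\sum|\tilde g_j|^2$ by a constant times the convolution of $|g|^2$ with $N^{-1}(1+|x|^2/N)^{-6}$. Hence
$$\Gamma(x)\lesssim(1+|x|/N)^{-4},\qquad\int\Gamma\lesssim\|g\|_2^2. \tag{3.2}$$

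Define
$$m_j(s)=\frac CN\int|g_j(se_j+tn_j)|^2\,dt.$$
For large $C$, Bernstein's inequality in $t$ gives $32|g_j(x)|^2\le m_j(x\cdot e_j)$. The spectrum of $m_j$ lies in $[-CN^{-1/2},CN^{-1/2}]$. Thus (3.1) and $|K_j*\tilde g_j|^2\le\|K_j\|_1\,|K_j|*|\tilde g_j|^2$ give
$$m_j(s)+\sqrt N|m_j'(s)|\lessapprox\frac{\varepsilon^2}{N^{3/2}}\int\frac{|\tilde g_j(x')|^2\,dx'}{(1+|s-x'\cdot e_j|/\sqrt N)^2}\lessapprox\varepsilon^2 . \tag{3.3}$$
We require $\varepsilon$ to be so small that $m_j\le\frac18$.

Let $\lambda_j=\frac12\ln(1-m_j)$ and $O_j=\exp(\lambda_j-iH\lambda_j)$, where $H$ is the Hilbert transform. Both $O_j$ and $1/O_j$ are bounded and have spectrum in $(-\infty,0]$. Since $O_j=(1-m_j)/\overline{O_j}$, the spectrum of $O_j$ lies in $[-CN^{-1/2},0]$. Put
$$a_j(x)=(1-\tau)^{1/2}O_j(x\cdot e_j).$$
Then $|a_j|<1$, and the frequencies of $a_j$ are of the form $-s_je_j$ with $0\le s_j\le CN^{-1/2}$.

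We have $|1-O_j|\le|\lambda_j|+|H\lambda_j|$. Split the integral defining $H\lambda_j$ at distance $\sqrt N$ and apply (3.3) to both parts. This yields
$$|1-a_j(x)|\lessapprox\tau+\frac{\varepsilon^2}N\int\frac{|\tilde g_j(x')|^2\,dx'}{\sqrt N+|(x-x')\cdot e_j|}. \tag{3.4}$$

*Step 2: Corrected coefficients.* Put
$$G_j=\prod_{i<j}a_i\prod_{i>j}\bar a_i\quad\text{if }D=D_-,\qquad G_j=\prod_{i>j}a_i\quad\text{if }D=D_+.$$
Since $e_i\cdot n_j=\sin(\theta_j-\theta_i)$, every frequency $\zeta$ of $1-G_j$ satisfies
$$\pm\,\zeta\cdot n_j\ge\tfrac d2|\zeta|\qquad(D=D_\pm). \tag{3.5}$$

Fix a smooth function supported in $[-2,2]$ and equal to $1$ on $[-1,1]$. Evaluate it at $N\zeta\cdot n_j/C_1$, where $C_1$ is a large constant, and let $W_j$ be the result of applying this multiplier to $1-G_j$. Then
$$W_j(x)=\int(1-G_j)(x-tn_j)\,\Phi_N(t)\,dt,\qquad|\Phi_N(t)|\lesssim N^{-1}(1+|t|/N)^{-10},$$
and in particular $|W_j|\le C$. For $i\ne j$ we have $N|\theta_i-\theta_j|\ge\sqrt N$, so that
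$$\int\frac{|\Phi_N(t)|\,dt}{\sqrt N+|(x-x'-tn_j)\cdot e_i|}\lesssim\frac{\ln N}{N|\theta_i-\theta_j|+|(x-x')\cdot e_i|}\lesssim\frac{(1+|x-x'|/N)\ln N}{\sqrt N+|(x-x')\cdot e_j|}.$$
The last bound does not depend on $i$. From $|1-G_j|\le\sum_{i\ne j}|1-a_i|$, (3.4) and (3.2) we conclude that
$$|W_j(x)|\lessapprox J\tau+\varepsilon^2(1+|x|/N).$$
We now fix $\varepsilon$ so that $|W_j|\le\frac12$ on $\Omega$, and define
$$h_j=g_j\sum_{k=0}^{l-1}W_j^k,\qquad l=\lceil\ell^2\rceil .$$

On $\Omega$ we have $|h_j|\le2|g_j|$. Outside $\Omega$ the decay in (3.1) outweighs $C^l$, so that
$$|h_j|+|g_jW_j^l|\le\tau(1+|x|/N)^{-3}.$$
Consequently $8|h_j|^2\le\rho_j:=1-|a_j|^2\le\frac14$ everywhere.

By (3.5), the frequencies of $W_j$ have length at most $4C_1/(Nd)$. A sum of $l$ of them has length $o(N^{-1/2})$. Therefore every frequency $\xi$ of $h_j$ satisfies
$$|\xi\cdot e_j|\le\frac C{\sqrt N},\qquad\pm(\xi\cdot n_j-1)\ge-\frac CN,\qquad|\xi\cdot n_j-1|=o(d^2), \tag{3.6}$$
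with $C$ independent of $C_1$. Here $o(\cdot)$ refers to $N\to\infty$. In particular, for every angle $\theta_*$,
$$|(\xi-n_j)\cdot n(\theta_*)|\le o(d)\,(|\theta_j-\theta_*|+d).$$

*Step 3: Two recursions.* If $D=D_-$, put $P_0=1$, $F_0=0$ and
$$P_j=a_jP_{j-1}-\bar h_jF_{j-1},\qquad F_j=\bar a_jF_{j-1}+h_jP_{j-1}. \tag{3.7}$$
Then
$$|P_j|^2+|F_j|^2=(|a_j|^2+|h_j|^2)(|P_{j-1}|^2+|F_{j-1}|^2)\le1,$$
and so $|F_J|^2\le2\operatorname{Re}(1-P_J)$.

If $D=D_+$, put $F_0=0$ and
$$F_j=h_j+u_j-\bar h_ju_j^2,\qquad u_j=a_jF_{j-1}. \tag{3.8}$$
Here $1-|u_j|^2=(1-\rho_j)(1-|F_{j-1}|^2)+\rho_j$. By induction,
$$\begin{aligned}1-|F_j|^2&=(1-|u_j|^2)(1-2\operatorname{Re}\bar h_ju_j)-|h_j-\bar h_ju_j^2|^2\\&\ge(1-\rho_j)(1-|F_{j-1}|^2)(1-2\operatorname{Re}\bar h_ju_j)>0,\end{aligned}$$
because $\rho_j(1-2|h_j|)\ge4|h_j|^2$. Taking logarithms gives
$$|F_J|^2\le\sum_j\big(C\rho_j+2\operatorname{Re}\bar h_ju_j\big).$$

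In both cases $|F_J|\le\min\{1,2\sum|h_j|\}$. Expand $F_J$ into monomials in $a_j,\bar a_j,h_j,\bar h_j$. Those containing exactly one factor $h_j$ or $\bar h_j$ add up to $\sum h_jG_j$. We call the others nonlinear and claim:

(a) The nonlinear monomials of $F_J$ have spectrum in $D$.

(b) The functions $h_j(G_j-1+W_j)$ have spectrum in $D$.

(c) The spectrum of $P_J-\prod a_j$ (for $D_-$), or of $\bar h_ju_j$ (for $D_+$), does not meet the disc $|\xi|\le1/N$.

*Step 4: The claims for $D_+$.* We use induction on $j$. The assertion is that a monomial of $F_j$ with smallest index $i$ has only frequencies $\zeta$ with
$$\zeta\cdot n(\theta_*)\ge\cos(\theta_i-\theta_*)-o(d)(\theta_i-\theta_*+d)\qquad(\theta_1\le\theta_*\le\theta_i),$$
and that $cd^2$ may be added on the right if the monomial is nonlinear.

For the monomial $h_j$ this is (3.6). A factor $a_j$ adds $s_j\sin(\theta_j-\theta_*)\ge0$ to the left-hand side. By the induction hypothesis, a monomial of $\bar h_ju_j$ with smallest index $i<j$ has frequencies with
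$$\zeta\cdot n(\theta_*)\ge\cos(\theta_i-\theta_*)-\cos(\theta_j-\theta_*)-o(d)(\theta_j-\theta_*)\ge cd^2 .$$
Each monomial of $\bar h_ju_j^2$ is the product of such a monomial and a monomial of $u_j$ whose smallest index is not larger. This closes the induction.

Since $d^2\gg1/N$, the last inequality proves (c), and the choice $\theta_*=\theta_i$ in the assertion proves (a). The frequencies $\zeta$ of $G_j-1+W_j$ satisfy $\zeta\cdot n_j\ge C_1/N$. Together with (3.6) this proves (b) for large $C_1$.

*Step 5: The claims for $D_-$.* A monomial in (3.7) is a path between the states $P$ and $F$. Consider one of its frequencies. On each cell $[\theta_i-\frac d2,\theta_i+\frac d2)$ define a function $q$ according to the $i$-th factor:

- for $a_i$, put $q=s_i/(2\sin\frac d2)$;
- for $\bar a_i$, put $q=1-s_i/(2\sin\frac d2)$;
- for $h_i$, put $q=\mathbf 1_{\theta>\theta_i}$;
- for $\bar h_i$, put $q=\mathbf 1_{\theta<\theta_i}$.

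Then $0\le q\le1$. Call the cells of the last two kinds jump cells, and let $\theta_+=\theta_J+\frac d2$. A frequency of a monomial of $F_J$ has the form
$$\zeta=\zeta'+\sum_{\text{jumps}}\pm(\xi_i-n_i),\qquad\zeta'=n(\theta_+)-\int_{\theta_1-d/2}^{\theta_+}q(\theta)e(\theta)\,d\theta,$$
where $\xi_i$ is a frequency of $h_i$.

For monomials of $P_J$ the same formula holds without the term $n(\theta_+)$. In that case each jump cell contributes at most $-cd$ to $\zeta\cdot e_1$, and the other cells contribute at most $0$. This proves (c).

For monomials of $F_J$ we have $|\zeta-n(\theta_+)|\le\frac12+o(1)$. Thus $\theta_*=\arg\zeta$ is within distance $0.6$ of $\theta_+$. Extend $q$ by $0$ to the left and by $1$ to the right. Since $e(\theta)\cdot n(\theta_*)=\sin(\theta_*-\theta)$,
$$\zeta'\cdot n(\theta_*)=1-\Xi(\theta_*),\qquad\Xi(\theta_*)=\int|q(\theta)-\mathbf 1_{\theta>\theta_*}|\,|\sin(\theta-\theta_*)|\,d\theta .$$
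A jump cell not containing $\theta_*$ contributes at least $cd|\theta_i-\theta_*|$ to $\Xi(\theta_*)$. This dominates its error $|(\xi_i-n_i)\cdot n(\theta_*)|$. A jump cell containing $\theta_*$ has error $o(d^2)$. A nonlinear monomial has at least three jump cells. Hence $|\zeta|\le1-cd^2$, which proves (a).

In (b) there is a single jump, at $\theta_j$, and $\Xi(\theta_j)=1-\zeta'\cdot n_j\ge C_1/N$. Put $\gamma=|\theta_*-\theta_j|$. Since $|q-\mathbf 1_{\theta>\theta_j}|\le\frac12$, we have $\Xi(\theta_*)\gtrsim\gamma^2$. Comparing the integrands for $|\theta-\theta_j|\ge2\gamma$ shows that $\Xi(\theta_j)\lesssim\gamma^2+\Xi(\theta_*)$. Therefore (3.6) gives
$$|\zeta|\le1-c\Big(\gamma^2+\frac{C_1}N\Big)+\frac{C\gamma}{\sqrt N}+\frac CN\le1-\frac2N$$
for large $C_1$. This proves (b).

*Step 6: Conclusion.* By (a) and (b), $F_J$ agrees with
$$\sum h_j(1-W_j)=\varepsilon Tg-\sum g_jW_j^l$$
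up to a function with spectrum in $D$. We take $b=\varepsilon^{-1}(F_J+\sum g_jW_j^l)$. On $\Omega$ the last sum is $O(\tau^c)$. The pointwise bounds for $b$ follow from Steps 2 and 3.

Let $\Theta_0\ge\mathbf 1_{\{|x|\le1\}}$ be a Schwartz function with spectrum in the unit disc, and put $\Theta=\Theta_0(\cdot/(\ell^{10}N))$. Integrate the bounds for $|F_J|^2$ from Step 3 against $\Theta$. Using (c), $\rho_j\le2|1-a_j|$, (3.4) and (3.2), we find
$$\int\Theta|F_J|^2\lesssim\sum_j\int\Theta\,|1-a_j|\lessapprox\tau^c+\varepsilon^2\|g\|_2^2 .$$
This gives the $L^2$ bound. ■

**Proof of Theorem 3.1.** In Proposition 3.2 we have $\langle f,Tg\rangle=\langle f,b\rangle$. We must show that $|\langle f,Tg\rangle|\lessapprox\|f\|_p\|g\|_{p'}$, where $p'\ge2$ is the dual exponent.

Suppose first that $g$ is supported in one square of side $N$, centred at $0$, and that $\|g\|_{p'}=1$. We claim that $Tg$ may be replaced by a function $b$ with
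$$\|b\|_{p'}\lessapprox1,\qquad|b(x)|\lessapprox N^{-2}(1+|x|/N)^{-3}\quad(x\notin\Omega).$$
For $p'=\infty$ this is the proposition.

For $p'<\infty$, the part of $g$ where $|g|\notin[N^{-10},N^{10}]$ has $L^1$ norm $O(N^{-8})$. By (3.1), its image under $T$ already satisfies these bounds. The rest of $g$ consists of $O(\ln N)$ pieces on whose supports $E_k$ we have $|g|\asymp2^k$. For each piece, the proposition and Hölder's inequality give a replacement of norm $\lessapprox2^k(|E_k|^{1/p'}+\tau^c)\lessapprox1$, with the required decay.

For general $g$, tile the plane by such squares and add the replacements. The translates of $\Omega$ overlap $O(\ell^{20})$ times and the tails are summable. Hence the sum has norm $\lessapprox\|g\|_{p'}$. ■

## 4. Upper error bounds

**Proposition 4.1.** *For $1\le p\le\infty$, the method*
$$R=\eta\Big(\frac{\mu-L}w-1\Big)e^{L} \tag{4.1}$$
*satisfies $\operatorname{err}(\delta,R)\lesssim\omega_0B(N)$. In particular, $K\lesssim B(N)$.*

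**Proof.** By (2.5) we have to bound the norms of $\eta(Z+2)e^{-U}$ and $\eta(-Z-1)e^{wZ}$. Lemma 2.3 with $r=\lfloor N/4\rfloor$ removes the tails. The differences of consecutive integer translates of $\eta$ split the remaining symbols into pieces supported in $[k,k+2]$. Each fixed derivative of such a piece is $O(e^{-c|k|})$. After a dilation, (2.3) applies to it with $N+k\asymp N$ in place of $N$. Summing over $k$ gives the assertion. ■

**Proposition 4.2.** *For $1\le p\le2$ we have $K\lesssim(\ln N)^C$.*

**Proof.** By Proposition 4.1 we may take $N$ large. Let $f,v$ be as in (2.4) and put $y=e^{-wZ}f$. Choose $r=\lceil C\ln N\rceil$ so that the bounds in Lemma 2.3 are at most $1$. Then
$$f=\chi_+(Z)v+\chi_-(Z)y+\eta(Z-r)e^{-U}v+\eta(-Z-r)e^{wZ}y,$$
where
$$\chi_+=(\eta(z+2)-\eta(z-r))e^{-U},\qquad\chi_-=(\eta(-z-1)-\eta(-z-r))e^{wz}.$$
The last two terms of $f$ have norm at most $1$. Put
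$$v'=v-\eta(-Z-r)v=v-\eta(-Z-r)e^{U+wZ}y,$$
$$y'=y-\eta(Z-r)y=y-\eta(Z-r)e^{-U-wZ}v .$$
By Lemma 2.3 both functions have norm at most $2$. The transform of $v'$ vanishes for $z<-r-1$, and that of $y'$ vanishes for $z>r+1$. Moreover, $\chi_+(Z)v=\chi_+(Z)v'$ and $\chi_-(Z)y=\chi_-(Z)y'$.

The functions $\chi_\pm$ are supported in $[-r-1,r+1]$. Cauchy's estimate on unit discs gives $|\chi_\pm^{(k)}|\le C^{k+1}(k!)^2$. Now apply Theorem 3.1 to $v'$ and $y'$, with $N/(r+1)$ in place of $N$ and $\ell=Cr$. ■

These propositions contain all upper bounds of Theorems 2.1 and 2.2.

## 5. Lower error bounds

For $a\in C_c^\infty(-N,\infty)$ define, with the Bessel function $J_0$,
$$k_a(x)=\int a(z)J_0\big(|x|\sqrt{1+z/N}\big)\,dz .$$
Its Fourier transform is a constant multiple of $Na(z)$, and $k_a(0)=\int a$. Fix $a_0\in C_c^\infty(1,2)$ with $\int a_0=1$.

If $N$ is bounded, testing (2.4) with $k_{a_0}$ gives $K\gtrsim1$, which is all that is claimed. So let $N$ be large. We call a family $a\in C_c^\infty(\mathbb R)$ *balanced* if it is bounded in $C_c^\infty$ and $\int a=O(1/N)$.

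The bounds $|J_0(t)|+|J_0'(t)|\lesssim t^{-1/2}$ give, for bounded families,
$$|k_a(x)|\lesssim|x|^{-1/2},\qquad\Big|k_a(x)-J_0(|x|)\int a\Big|\lesssim\frac{|x|^{1/2}}N. \tag{5.1}$$
For balanced $a$ this yields $\|k_a\|_\infty\lesssim N^{-1/2}$. Plancherel's theorem gives $\|k_a\|_2\lesssim N^{1/2}$. Hence
$$\|k_a\|_p\lesssim N^{-\beta}\qquad(p\ge4,\ a\text{ balanced}). \tag{5.2}$$

Put $a_1=(1+\partial_z)(1-w^{-1}\partial_z)a_0$. Then $\int a_1=1$ and $\int a_1e^z=\int a_1e^{-wz}=0$. Therefore
$$a_1e^U\ \text{ and }\ a_1e^{-wz}\ \text{ are balanced, uniformly in }w\ge w_0. \tag{5.3}$$

**Proposition 5.1.** *For $4\le p\le\infty$ we have $K\gtrsim B(N)$.*

**Proof.** Take $f=k_{a_1}$. By (5.2) and (5.3), $e^Uf$ and $e^{-wZ}f$ have norm $O(N^{-\beta})$. Bernstein's inequality gives $\|f\|_p\gtrsim f(0)=1$. For $p=4$, (5.1) improves this to
$$\|f\|_4\ge\|J_0(|x|)\|_{L^4(|x|\le N)}-C\gtrsim(\ln N)^{1/4}.\qquad■$$

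For $p<4$ we adapt Fefferman's argument [5], using Keich's form [11] of the Perron tree. We first construct a suitable profile for the wave packets.

**Lemma 5.2.** *There are $t_0>0$ and $\gamma>1$ with the following property. Let $I,I'$ be the intervals $I_0=[0,t_0]$ and $I_1=[3t_0,4t_0]$, in either order. Then there is $a\in C_c^\infty(0,\infty)$ such that $P(t)=\int a(z)e^{izt}dz$ satisfies, for real $t$,*
$$|P(t+iw)|\le1\quad(w\ge w_0),\qquad|P(t-i)|\le1\quad(t\notin I),\qquad|P(t)|\ge\gamma\quad(t\in I').$$

**Proof.** Let $t_I$ be the midpoint of $I$, $s=t-t_I+i$ and $\lambda=(1+w_0)^{-2}$. Consider $P_0=\exp\big(i\lambda s+i/(s+i\varepsilon)\big)$, for which
$$\ln|P_0|=\frac{\operatorname{Im}s+\varepsilon}{|s+i\varepsilon|^2}-\lambda\operatorname{Im}s .$$
This is non-positive for $\operatorname{Im}s\ge1+w_0$. It is at least $(1-\lambda)/2$ on $I'$ if $t_0$ and $\varepsilon$ are small. For real $s$ with $|s|\ge t_0/2$ it is at most $4\varepsilon/t_0^2$, which is at most $(1-\lambda)/8$ for small $\varepsilon$. Thus $e^{-(1-\lambda)/4}P_0$ satisfies the three inequalities with a margin.

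Since $i/(s+i\varepsilon)=\int_0^\infty e^{izs-\varepsilon z}dz$, the function $P_0$ is the integral of $e^{izs}$ against a finite measure on $[\lambda,\infty)$. Truncating this measure changes $P_0$ by a uniformly small amount on $\operatorname{Im}s\ge0$. Convolving it with a smooth probability density concentrated in a short interval $(0,\varepsilon')$ does not increase $|P_0|$ there, and changes it little on $I'$. This produces $a$. ■

Let $J=\lfloor\frac14\log_2N\rfloor$, and consider the $2^J$ lines
$$t\mapsto\sum_{k=1}^J\epsilon_k2^{-k}\Big(t-\frac kJ\Big),\qquad\epsilon_k\in\{0,1\},$$
numbered by their slopes. For $\frac{k-1}J\le t\le\frac kJ$, their values lie in $2^k$ intervals of length $O(2^{-k}/J)$. Hence the $2^{-J}$-neighbourhood of their union over $0\le t\le1$ has area $O(1/J)$. For $t\ge2$ the numbers $t-k/J$ are at least $1$ and decrease with $k$. Considering the first differing digit shows that the values are then $2^{-J}$-separated.

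Dilate this configuration by $2t_0N$. Let $x_j$ be the point of the $j$-th line on the vertical axis, $n_j$ its unit direction and $e_j$ its unit normal. Put
$$t_j=\frac{(x-x_j)\cdot n_j}{2N},\qquad s_j=\frac{(x-x_j)\cdot e_j}{2^{-J}N}.$$
For $\rho\ge1$, a covering argument shows that the rectangles $\{t_j\in I_0,\ |s_j|\le\rho\}$ have a union of area $O(\rho^2N^2/J)$. Similarly, the rectangles $\{t_j\in I_1,\ |s_j|\le\rho\}$ overlap $O(\rho^2)$ times.

Fix a Schwartz function $b$ with compact spectrum and $|b|\ge1$ on $[-1,1]$. Define
$$S_I=N^{-2/p}\Big\|\Big(\sum_j\mathbf 1_I(t_j)|b(s_j)|^2\Big)^{1/2}\Big\|_p ,$$
and let $S$ be the same expression with $(1+|t_j|)^{-20}$ in place of $\mathbf 1_I(t_j)$. Then
$$\begin{aligned}&S_{I_0}\lesssim J^{-\vartheta},&&S_{I_1}\gtrsim1,&&S\lesssim1&&(1\le p\le2),\\&S_{I_0}\gtrsim J^{\vartheta},&&S_{I_1}\lesssim1,&&S\lesssim J^\vartheta&&(2\le p\le4).\end{aligned} \tag{5.4}$$

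Indeed, all three quantities are $\asymp1$ for $p=2$. The bounds for $S_{I_0}$ follow from Hölder's inequality on the union, and those for $S_{I_1}$ from the overlap bound. In the upper bounds one sums over dyadic $\rho$, using the decay of $b$. For $p\le2$ the bound for $S$ follows from $\ell^p\subset\ell^2$. For $p=4$ it follows, as in [4], from
$$\int|b(s_i)b(s_j)|^2dx\lesssim\frac{2^{-J}N^2}{|i-j|}\qquad(i\ne j),$$
and Hölder's inequality covers $2<p<4$.

**Proposition 5.3.** *For $1\le p<4$, $p\ne2$, we have $K\gtrsim(\ln N)^c$.*

**Proof.** Apply Lemma 5.2 with $I=I_0$ if $p<2$, and with $I=I_1$ if $p>2$. Let $H=\max\{2,\sup_t|P(t-i)|\}$ and $k=\lfloor\vartheta\ln J/\ln H\rfloor$. Put
$$f_j=e^{in_j\cdot x}P(t_j)^kb(s_j).$$
The frequencies of $f_j$ are $\xi=(1+\frac{z'}{2N})n_j+\zeta2^JN^{-1}e_j$, with $z'\in[ck,Ck]$ and $\zeta$ bounded. For them
$$z=z'+\frac{z'^2}{4N}+\frac{4^J\zeta^2}N. \tag{5.5}$$
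Thus $e^{U(z)}-e^{z'}$ and $e^{-wz}-e^{-wz'}$ are $O(C^kN^{-1/2})$, together with any fixed number of derivatives in $(z',\zeta)$, uniformly in $w$.

Hence $e^Uf_j$ and $e^{-wZ}f_j$ arise from $f_j$ by replacing $P(t_j)$ with $P(t_j-i)$ and $P(t_j+iw)$, respectively, up to errors
$$O\big(C^kN^{-1/2}(1+|t_j|+|s_j|)^{-10}\big).$$
Since $C^k=J^{O(1)}$, the $L^p$ norms of all these errors add up to $o(N^{2/p})$.

The function $P$ decays rapidly on the lines concerned, uniformly in $w$. So the two new profiles are bounded by $C(1+|t|)^{-10}+H^k\mathbf 1_I$. Apply (2.4) to $\sum\pm f_j$ and average over the signs. Khintchine's inequality gives
$$\gamma^kS_{I'}\lesssim K\,(S+H^kS_I+1).$$
By (5.4) and $H^k\le J^\vartheta$, we obtain $K\gtrsim\gamma^k\gtrsim J^c$ in both cases. ■

This completes the proof of Theorem 2.1. For linear methods we need a quantitative continuity property of radial multipliers.

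**Lemma 5.4.** *Let $1\le p\le\infty$, let $M(Z)$ be a Fourier multiplier on $L^p$, and let $a$ be balanced. Then*
$$\Big|\int M(z)a(z)\,dz\Big|\lesssim\frac{\|M(Z)\|}{B(N)}.$$

**Proof.** We may assume that $\|M(Z)\|=1$, so that $|M|\le1$. By duality we may assume $p\ge2$, and the case $p=2$ is clear. For $p>4$ the integral equals $(M(Z)k_a)(0)$, and the assertion follows from Bernstein's inequality and (5.2).

Let $2<p\le4$. Choose non-zero smooth functions $u_0,u_1,b_0\ge0$ supported in $I_0$, $I_1$ and $[-1,1]$, respectively. Put $f_j^i=e^{in_j\cdot x}u_i(t_j)b_0(s_j)$. The Marcinkiewicz–Zygmund inequality and (5.4), used for $p$ and $p'$, give
$$\Big|\sum_j\langle M(Z)f_j^1,f_j^0\rangle\Big|\lesssim N^2J^{-\vartheta}.$$
By Plancherel's theorem, every summand equals the same constant multiple of
$$2^{-J}N^2\iint M(z)\,\phi(z')\,|\hat b_0(\zeta)|^2\,dz'd\zeta,\qquad\phi=\hat u_1\overline{\hat u_0},$$
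with $z$ as in (5.5).

Write the symbol as $\tilde M(\ln|\xi|^2)$. In the region $|z'|,|\zeta|\le N^{1/8}$, substitute $N\ln|\xi|^2$ for $z'$. This changes the density by $O(N^{-1/4})$ in $L^1$, and the complement of the region is negligible. Hence
$$\Big|\int\tilde M\Big(t+\frac z{N'}\Big)\phi(z)\,dz\Big|\lesssim\frac1{B(N')} \tag{5.6}$$
for $t=0$ and $N'=N$. The argument applies to every large $N'$, and (5.6) is trivial for bounded $N'$. By dilation invariance it holds for all real $t$. By conjugation it also holds with $\bar\phi$ in place of $\phi$.

Up to an error $O(1/N)$, the integral in the lemma is $\int\tilde M(z/N)a(z)\,dz$, and we may assume $\int a=0$. The transform of $\phi$ is non-negative and supported in an interval not containing $0$. With $\phi_\lambda(z)=\lambda\phi(\lambda z)$, Calderón's formula therefore reads
$$a=C\int_0^\infty a*(\phi_\lambda*\phi_\lambda+\bar\phi_\lambda*\bar\phi_\lambda)\frac{d\lambda}\lambda .$$
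Both $a*\phi_\lambda$ and $a*\bar\phi_\lambda$ have $L^1$ norm $O(\min\{\lambda,\lambda^{-1}\})$. By (5.6) the integral is thus bounded by
$$C\int_0^\infty\frac{\min\{\lambda,\lambda^{-1}\}}{B(\lambda N)}\frac{d\lambda}\lambda\lesssim\frac1{B(N)}.\qquad■$$

**Proof of Theorem 2.2.** Only the lower bound remains, and for $p=\infty$ it follows from Proposition 5.1. Let $p<\infty$, and suppose that both norms in (2.5) are at most $K'$.

Average the conjugates of $R$ by translations, using an invariant mean in the weak sense. For $p=1$ we test against continuous functions vanishing at infinity. The result commutes with translations and is therefore a Fourier multiplier. Average this multiplier over rotations. Neither step increases the norms in (2.5).

We obtain radial multipliers $M_2$ and $M_1=(1-M_2e^{-wz})e^{-U}$ of norm at most $K'$. By (5.3) and Lemma 5.4,
$$1=\int a_1=\int M_1a_1e^U+\int M_2a_1e^{-wz}\lesssim\frac{K'}{B(N)}.\qquad■$$

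## 6. Iterated Lavrentiev regularization

The method of order $m\ge1$ starts from $f_0=0$, solves
$$(A+\alpha I)f_k=y^\delta+\alpha f_{k-1}\qquad(k=1,\dots,m),$$
and returns $f_m=R_\alpha y^\delta$. Put $\alpha=e^{-\sigma}$ and $\varrho(z)=1/(1+e^{-z})$. Then
$$I-R_\alpha A=\varrho(L-\sigma)^m,\qquad R_\alpha=e^\sigma\sum_{k=1}^m\varrho(L-\sigma)^k. \tag{6.1}$$
The error for the best a priori parameter choice is
$$\operatorname{err}_m(\delta)=\inf_{\alpha>0}\operatorname{err}(\delta,R_\alpha).$$

**Theorem 6.1.** *Let Assumption A1 hold and $1\le p\le\infty$. Put $Q=E\min_{2\le\sigma\le\mu}B(\sigma)e^{-\psi(\sigma)}$. Then $\operatorname{err}_m(\delta)\gtrsim Q$. If $\psi'(\infty)<m$ or $\psi(u)=mu$, then also*
$$\operatorname{err}_m(\delta)\lesssim Q\quad(\beta>0),\qquad\operatorname{err}_m(\delta)\lesssim Q\ln\mu\quad(\beta=0).$$

**Proof.** In this proof we take $N=\sigma$ and $z=u-\sigma$. By (6.1), the symbol of $(I-R_\alpha A)\varphi(A)$ is $e^{-\psi(\sigma)}M_\sigma(z)$, where
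$$M_\sigma(z)=\varrho(z)^me^{\psi(\sigma)-\psi(\sigma+z)}.$$

As $\sigma\to\infty$, $M_\sigma$ tends locally uniformly to the non-constant function $\varrho^me^{-\psi'(\infty)z}$. Hence there is a fixed $a\in C_c^\infty$ with $\int a=0$ and $|\int M_\sigma a|\ge1$ for $\sigma\ge\sigma_0$. The same reasoning applies to $\sum\varrho^k$. Lemma 5.4 yields
$$\operatorname{err}(\delta,R_\alpha)\gtrsim B(\sigma)\big(Ee^{-\psi(\sigma)}+\delta e^\sigma\big)\qquad(\sigma\ge\sigma_0).$$
Since $\delta e^\mu=Ee^{-\psi(\mu)}$, the right-hand side is at least $Q$, for $\sigma\le\mu$ and for $\sigma>\mu$. For $\sigma<\sigma_0$, evaluating the symbol at $u=\sigma_0$ shows that the error is $\gtrsim E\gtrsim Q$.

For the upper bound let $2\le\sigma\le\mu$, so that $\delta e^\sigma\le Ee^{-\psi(\sigma)}$. We estimate the multiplier norms of $M_\sigma$ and $\varrho^k$. For bounded $\sigma$, (2.2) suffices.

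For large $\sigma$ and $|z|\le\sigma/2$, the $j$-th derivatives of these symbols are $O((1+|z|)^{-j})$. For $z\ge-1$ this follows from Cauchy's estimate, since $e^{\psi(\sigma)-\psi(\sigma+z)}$ is bounded for $\operatorname{Re}z\ge-2$. For $z\le-1$, either $M_\sigma$ decays exponentially together with its derivatives, or $M_\sigma=(1-\varrho)^m$.

Cut off smoothly at $|z|\asymp\sigma$. The outer parts have norm $O(1)$ by (2.2). To see this, use the convexity of $e^{-\psi}$ on the right. On the left, use that the symbol is exponentially close to $0$ or $1$, as in Lemma 2.3. Decompose the inner part into pieces with $1+|z|\asymp2^j$. By (2.3) their norms are $O(B(2^{-j}\sigma))$. The sum over $j$ is $O(B(\sigma))$ if $\beta>0$, and $O(B(\sigma)\ln\sigma)$ otherwise. ■

In the maximum norm a data-dependent parameter choice does not help.

**Theorem 6.2.** *Let Assumption A1 hold and $p=\infty$. There are $f^\dagger\in M_{\varphi,E}$ and $y^\delta$ satisfying (1.2) such that*
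$$\|R_\alpha y^\delta-f^\dagger\|_\infty\ge\tfrac14\operatorname{err}_m(\delta)\qquad\text{for all }\alpha>0 .$$

**Proof.** Write $f^\dagger=\varphi(A)v$ and $y^\delta=y+h$. The error is $R_\alpha h-T_\alpha v$, where $T_\alpha=(I-R_\alpha A)\varphi(A)$. Both operators are convolutions with finite measures. These measures depend continuously on $\alpha\in(0,\infty]$ in total variation, with $R_\infty=0$. Put $\alpha_0=m\delta/\operatorname{err}_m(\delta)$.

For each $\alpha\in[\alpha_0,\infty]$ there are continuous, compactly supported $v$ and $h$, bounded by $E$ and $\delta$, whose error at the origin exceeds $\frac12\operatorname{err}_m(\delta)$. The same pair works for nearby parameters. Finitely many pairs therefore suffice for $[\alpha_0,\infty]$.

Add translates of these pairs with widely separated supports. Also add, far from all of them, a noise term equal to $\delta$ and $-\delta$ on two adjacent squares. The tails of the measures are uniformly small for $\alpha\ge\alpha_0$, so the assertion holds in this range.

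For $\alpha<\alpha_0$, note that $R_\alpha-\frac m\alpha I$ is convolution with a Schwartz function. The error therefore has a jump of height $2m\delta/\alpha$, and its norm exceeds $\operatorname{err}_m(\delta)$. ■

## 7. Application

We discuss two special cases and write $\Lambda=\ln\frac E\delta$. Recall that $\beta=\frac12-\frac2p$ for $p>4$ and $\beta=\frac2p-\frac32$ for $p<\frac43$.

The first is the Hölder condition $\varphi(\lambda)=\lambda^\nu$. Here $\kappa\asymp\mu\asymp\Lambda$ and $\omega_0=E^{\frac1{\nu+1}}\delta^{\frac\nu{\nu+1}}$.

**Corollary 7.1.** *Let $\varphi(\lambda)=\lambda^\nu$ with $\nu>0$. The smallest worst case errors, divided by $\omega_0$, have the following orders:*

| | all methods | linear methods |
|---|---|---|
| $1\le p<\frac43$ | between $(\ln\Lambda)^c$ and $(\ln\Lambda)^C$ | $\Lambda^{2/p-3/2}$ |
| $\frac43\le p<4,\ p\ne2$ | between $(\ln\Lambda)^c$ and $(\ln\Lambda)^\vartheta$ | $(\ln\Lambda)^\vartheta$ |
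| $p=4$ | $(\ln\Lambda)^{1/4}$ | $(\ln\Lambda)^{1/4}$ |
| $4<p\le\infty$ | $\Lambda^{1/2-2/p}$ | $\Lambda^{1/2-2/p}$ |

*For $p>4$, Lavrentiev regularization of order $m\ge\nu$ with the best a priori parameter choice is order optimal. For $p<\frac43$ no linear method is order optimal. For $p\neq2$ and $0<t<1$, inequality (1.4) fails in $L^p(\mathbb R^n)$ for every $n\ge2$.*

**Proof.** The statements on methods follow from Theorems 2.1, 2.2 and 6.1. After rescaling time, (1.4) in the plane says that $\omega(\delta)\le C\omega_0$ for $\nu=t/(1-t)$, which is false.

For $n>2$, multiply the planar initial values by a fixed Schwartz function of the remaining variables, dilated by a factor tending to infinity. The heat flow changes the norm of this factor by a ratio tending to $1$. Hence (1.4) in $\mathbb R^n$ would imply (1.4) in the plane. ■

The second case is $\psi(u)=\frac s2\ln(1+u)$. The source set is then the ball $\|(I-\Delta)^{s/2}f\|_p\le E$, the $L^p$ counterpart of the set in [13, Section 6]. Here $\kappa$ is bounded and $\mu\asymp\Lambda$. Theorems 2.1, 2.2, 6.1 and 6.2 give the following result.

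**Corollary 7.2.** *On this ball, with $s>0$, we have $\omega(\delta)\asymp E\Lambda^{-s/2}$ for all $1\le p\le\infty$, and the method (4.1) is order optimal. For every $m\ge1$,*
$$\operatorname{err}_m(\delta)\asymp E\min\{1,\Lambda^{\beta-s/2}\}\quad(\beta>0),\qquad\operatorname{err}_m(\delta)\gtrsim E\Lambda^{-s/2}(\ln\Lambda)^\vartheta\quad(\beta=0).$$
*For $p=\infty$ the lower bound holds for every parameter choice, including the rule of Raus. In particular, if $p=\infty$ and $s\le1$, the worst case error of Lavrentiev regularization does not tend to zero.*

## 8. Concluding remarks

In Hilbert space the optimal error depends on the source function only through its value at $\alpha_*=e^{-\mu}$. In $L^p(\mathbb R^2)$, $p\ne2$, it also depends on the logarithmic slope there, since
$$\kappa-2=\frac{\alpha_*\varphi'(\alpha_*)}{\varphi(\alpha_*)}\,\ln\frac1{\alpha_*}.$$
The optimal linear filter (4.1) has a transition zone of width $\asymp\mu/\kappa$ in the variable $\ln\frac1\lambda$. Lavrentiev filters of any fixed order have a zone of width $\asymp1$. This accounts for the factor $B(\mu)$ in Theorem 6.1 in place of $B(\kappa)$.

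Three questions are left open. We have not found the exact logarithmic factor in Theorem 2.1(ii). Our lower bounds for Lavrentiev regularization with data-dependent parameters go beyond the general bound $\omega(\delta)$ only for $p=\infty$. Finally, the proof of Theorem 3.1 uses the ordering of the points on an arc, and we do not know whether the theorem holds in higher dimensions.
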